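# ON THE OPTIMAL COST OF FINITE TERMINATION ON BOXES AND CARTESIAN PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient projection method reaches a weakly sharp solution set in finitely many steps. We determine how far the number of steps can be reduced by any first-order method when the feasible set is a box of arbitrary finite dimension. Let $\kappa=LD/\alpha$, where the Lipschitz constant $L$, the bound $D$ on the initial distance and the sharpness modulus $\alpha$ are known, and count only evaluations of the problem data. For smooth convex minimization, the worst-case cost of an exact solution is $\Theta(\kappa^{2/5})$, with or without randomization. For monotone Lipschitz variational inequalities, it is $\Theta(\kappa^{2/3})$ among deterministic methods. We also find the exact order for products of convex sets of dimension at most $s$.

**Keywords.** Finite termination; Weak sharpness; Lower bound; Box constraints; Variational inequality.

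**2020 Mathematics Subject Classification.** 90C25, 90C33, 90C60.

## 1. INTRODUCTION

Let $C\subset\mathbb R^m$ be nonempty, closed and convex. This paper concerns the problem

$$\text{minimize } f(x)\ \text{ over } x\in C, \tag{1.1}$$

where $f:\mathbb R^m\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz continuous. It is the case $F=\nabla f$ of the variational inequality

$$\text{find } x^*\in C \text{ with } \langle F(x^*),x-x^*\rangle\ge 0\quad(\forall x\in C), \tag{1.2}$$

where $F:\mathbb R^m\to\mathbb R^m$ is monotone and $L$-Lipschitz continuous. We suppose that the solution set $S$ is nonempty and weakly sharp [6, 12] with modulus $\alpha$, and that a point $x_0$ with $\operatorname{dist}(x_0,S)\le D$ is given. Put $\kappa=LD/\alpha$.

For inverse strongly monotone $F$ and suitable step sizes, the gradient projection method

$$x_k=P_C\big(x_{k-1}-\gamma_kF(x_{k-1})\big) \tag{1.3}$$

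enters $S$ after finitely many steps [16]. Al-Homidan, Ansari and Nguyen [1] estimated the number of steps under strong pseudomonotonicity. Matsushita [15, Theorem 3.1] removed that assumption for (1.1). For step sizes of order $1/L$, his two estimates have the orders $L(f(x_0)-f^*)/\alpha^2$ and $\kappa^2$, where $f^*$ is the optimal value.

Restarting (see, e.g., [20]) gives better estimates. For any $C$, it turns Nesterov's method [19] into a method that solves (1.1) with $O(\kappa^{1/2})$ evaluations, and the prox method [17] into one that solves (1.2) with $O(\kappa)$ evaluations. Recently, Martínez-Rubio et al. [13] and Loginov et al. [11] improved the classical rates of approximate minimization on $\ell_1$ balls, and [11] also treats (1.2). Their bounds involve the $\ell_1$ radius and logarithms of the dimension. The corresponding lower bounds [9, 11] concern approximate solutions and do not impose weak sharpness.

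We ask how far the termination estimates can be improved when $C$ is a product of convex sets of dimension at most $s$. The case $s=1$ is that of box constraints. We prove that, for large $\kappa$, the optimal dimension-free numbers of evaluations have the orders

$$\min\{s^{1/5}\kappa^{2/5},\ \kappa^{1/2}\}\ \text{ for (1.1)},\qquad \min\{s^{1/3}\kappa^{2/3},\ \kappa\}\ \text{ for (1.2)}. \tag{1.4}$$

The lower bound for (1.1) covers randomized methods. The lower bound for (1.2) is for deterministic methods, and it holds even for inverse strongly monotone mappings. Thus neither of the classical exponents $1/2$ and $1$ is optimal on boxes, although all the parameters are Euclidean. The reason is that weak sharpness on a product forces an error bound in the $\ell_1$ norm.

Section 2 describes the model and some consequences of weak sharpness. Section 3 constructs the hard problems and the matching methods. Section 4 contains concluding comments.

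## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $B(a,r)$ for a closed Euclidean ball, and $P_K$ for the Euclidean projection onto $K$. The letter $c$ denotes positive absolute constants, which may change from line to line. For a nonempty closed convex set $K$,

$$\langle y-P_K(y),x-P_K(y)\rangle\le0\quad(\forall x\in K), \tag{2.1}$$

and the gradient of $\frac12\operatorname{dist}(\cdot,K)^2$ is $I-P_K$.

A mapping $F$ is *inverse strongly monotone with constant $1/L$* if
$$\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2/L\quad(\forall x,y).$$
It is then monotone and $L$-Lipschitz continuous, it is constant on $S$, and $I-\gamma F$ is nonexpansive for $0<\gamma\le 2/L$. The gradient in (1.1) has this property, and

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 \tag{2.2}$$

(see [2]). For both problems, $S$ is closed and convex.

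We call $S$ *weakly sharp with modulus $\alpha>0$* if

$$\langle F(x^*),x-x^*\rangle\ge\alpha\operatorname{dist}(x,S)\quad(\forall x\in C,\ \forall x^*\in S). \tag{2.3}$$

When $F$ is constant on $S$, this agrees with the modulus in [15]. That modulus requires $\langle F(x^*),v\rangle\ge\alpha\|v\|$ for $x^*\in S$ and $v\in T_C(x^*)\cap N_S(x^*)$, where $T_C$ and $N_S$ are the tangent and normal cones. For one implication, take $v=x-P_S(x)$. For the other, use $\|v\|\operatorname{dist}(x,S)\ge\langle v,x-x^*\rangle$ in (2.3) and pass to the tangent cone.

An *$s$-product* is a set $C=C_1\times\dots\times C_n$, where each $C_j\subset\mathbb R^{s_j}$ is nonempty, closed and convex and $s_j\le s$.

We use the oracle model of [18]. A *method* knows $C,x_0,L,\alpha,D$. It chooses points $x\in\mathbb R^m$ adaptively and finally outputs a point. One *evaluation* at $x$ returns $(f(x),\nabla f(x))$ for (1.1) and $F(x)$ for (1.2). Other computations are not counted. A problem is *admissible* if it satisfies the assumptions of Section 1 with the given data.

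**Lemma 2.1.** *Assume (2.3).*

(i) *If $C$ is an $s$-product, then*
$$\langle F(x^*),x-x^*\rangle\ge\frac{\alpha}{\sqrt s}\|x-P_S(x)\|_1\quad(\forall x\in C,\ \forall x^*\in S). \tag{2.4}$$

(ii) *Let $x\in\mathbb R^m$, $\gamma>0$, $\bar x=P_S(x)$ and $x^+=P_C(x-\gamma F(x))$. Then*
$$\operatorname{dist}(x^+,S)\le\max\big\{0,\ \|(I-\gamma F)(x)-(I-\gamma F)(\bar x)\|-\gamma\alpha\big\}.$$
*In particular, $x^+\in S$ if $\gamma=1/L$ and $\operatorname{dist}(x,S)\le\alpha/(2L)$.*

*Proof.* For $x^*,y\in S$, monotonicity gives
$$0\le\langle F(x^*),y-x^*\rangle\le\langle F(y),y-x^*\rangle\le0.$$
Together with (2.3), this shows that $S$ is the set of minimizers of $\langle F(x^*),\cdot\rangle$ on $C$.

(i) It follows that $S=S_1\times\dots\times S_n$. Apply (2.3) to the point that agrees with $x$ in the $j$th factor and with $x^*$ elsewhere. Summing over $j$ gives
$$\langle F(x^*),x-x^*\rangle\ge\alpha\sum_j\|x_j-P_{S_j}(x_j)\|.$$
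The Cauchy–Schwarz inequality in each factor now yields (2.4).

(ii) Put $e=(I-\gamma F)(x)-(I-\gamma F)(\bar x)$, $y=P_S(x^+)$ and $r=\|x^+-y\|$. Using (2.3), and then (2.1) for $C$ and for $S$, we get
$$\gamma\alpha r\le\gamma\langle F(\bar x),x^+-y\rangle\le\langle\bar x+e-x^+,x^+-y\rangle\le\|e\|r-r^2.\qquad\square$$

We also need two standard facts. The first is the Gilbert–Varshamov bound, and the second is a Poincaré inequality.

**Lemma 2.2.** *For every $s\in\mathbb N$, there is $V_s\subset\{-1,1\}^s$ with $|V_s|\ge2^{0.9s}$ whose distinct elements differ in more than $s/100$ coordinates.*

*Proof.* Take a maximal set with this separation. The Hamming balls of radius $s/100$ around its elements cover $\{-1,1\}^s$. Each has at most $2^{0.1s}$ elements, since the binary entropy of $1/100$ is less than $0.1$. $\square$

**Lemma 2.3.** *Let $\xi$ have independent coordinates with an even density $\varphi$ on $[-1,1]$ that is nonincreasing on $[0,1]$. Then $\operatorname{Var}h(\xi)\le\mathbb E\|\nabla h(\xi)\|^2$ for every $h\in C^1(\mathbb R^m)$.*

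*Proof.* For $m=1$, integrate $(h(t)-h(0))^2\le|\int_0^th'(r)^2dr|$ against $\varphi$, and use $\int_{|r|}^1\varphi\le\varphi(r)$. The general case follows from the Efron–Stein inequality $\operatorname{Var}h\le\sum_i\mathbb E\operatorname{Var}_ih$, where $\operatorname{Var}_i$ is the variance in the $i$th coordinate [3, Theorem 3.1]. $\square$

## 3. OPTIMAL BOUNDS FOR FINITE TERMINATION

We begin with the hard problems. Let $m=ns$, and set

$$V=V_s^n,\qquad C=\operatorname{conv}V=(\operatorname{conv}V_s)^n,\qquad x_0=0. \tag{3.1}$$

Then $|V|\ge2^{0.9m}$ and $C$ is an $s$-product. For $s=1$, it is the cube $[-1,1]^m$. The solution will be a hidden vertex $\sigma\in V$, so that $\operatorname{dist}(x_0,S)=\sqrt m$.

**Lemma 3.1.** *If $F$ is monotone and $F(\sigma)=-\sigma/(2m)$ for some $\sigma\in V$, then $S=\{\sigma\}$ is weakly sharp with modulus $\sqrt s/(20m)$.*

*Proof.* If $\tau\in V$ differs from $\sigma$ in $h>0$ coordinates, then $h>s/100$ and
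$$\langle F(\sigma),\tau-\sigma\rangle=\frac hm=\frac{\sqrt h}{2m}\|\tau-\sigma\|\ge\frac{\sqrt s}{20m}\|\tau-\sigma\|.$$
By convexity of the norm, the inequality between the outer terms extends to all $\tau\in C$. Hence $\sigma\in S$. Any $x\in S$ satisfies $\langle F(\sigma),x-\sigma\rangle\le\langle F(x),x-\sigma\rangle\le0$, so $x=\sigma$. $\square$

Let $\Delta$ be the unit simplex of $\mathbb R^{m+1}$, with coordinates indexed by $0,\dots,m$. For $\sigma\in\{-1,1\}^m$, define $A_\sigma:\mathbb R^m\to\mathbb R^{m+1}$ by

$$(A_\sigma x)_0=-\frac{\langle\sigma,x\rangle}{2m},\qquad (A_\sigma x)_i=-\sigma_ix_i\quad(1\le i\le m).$$

Then $\|A_\sigma\|^2\le2$ and

$$(A_\sigma x)_0\le\tfrac12\max_{i\ge1}(A_\sigma x)_i. \tag{3.2}$$

Coordinate $0$ will produce weak sharpness, and (3.2) will keep it hidden from the method.

The first construction smooths a maximum of signed coordinates, as in [9]. Random offsets were used against randomized methods in [11], and the reduction to a guessing problem is in the spirit of [4].

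**Lemma 3.2.** *Take the data (3.1) with $L=32m$, $\alpha=\sqrt s/(20m)$ and $D=\sqrt m$. Suppose that a randomized method uses at most $N$ evaluations and solves every admissible problem (1.1) with probability at least $1/2$. Then $N\ge m/20-1$.*

*Proof.* Put $\delta=1/(16m)$. For $\sigma\in\{-1,1\}^m$ and $k\in\{1,\dots,m\}^m$, define
$$\ell_0(x)=(A_\sigma x)_0-\tfrac18,\qquad \ell_i(x)=-\sigma_ix_i-\delta k_i\quad(i\ge1),$$
$$f(x)=\max_{\lambda\in\Delta}\Big\{\sum_{i=0}^m\lambda_i\ell_i(x)-\frac\delta2\|\lambda\|^2\Big\}.$$
The function $f$ is convex. The maximizer is $\lambda=P_\Delta(\ell(x)/\delta)$, and $\nabla f(x)=A_\sigma^{\top}\lambda$. Thus $\nabla f$ is Lipschitz continuous with constant $2/\delta=32m$.

Call $\ell_i$ *active* at $x$ if $\ell_i(x)>\max_j\ell_j(x)-\delta$. If $\lambda_i>0$, then $\ell_i(x)-\delta\lambda_i\ge\ell_j(x)-\delta\lambda_j$ for all $j$, so $\ell_i$ is active. Hence the active affine functions determine $f(x)$ and $\nabla f(x)$.

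We have $\ell_0(\sigma)=-5/8$ and $\ell_i(\sigma)<-1$ for $i\ge1$, so $\nabla f(\sigma)=-\sigma/(2m)$. By Lemma 3.1, the problem is admissible whenever $\sigma\in V$.

Fix the random seed of the method, and first let $(\sigma,k)$ be uniform on $\{-1,1\}^m\times\{1,\dots,m\}^m$. On inadmissible problems, let the method act in any fixed way that uses at most $N$ evaluations.

*Simulation by tests.* A *test* $(i,e,j)$ asks whether $(\sigma_i,k_i)=(e,j)$. Given $x$, assign the value $-ex_i-\delta j$ to this test, and list all tests in nonincreasing order of value, with a fixed rule for ties. Proceed in two parts.

(a) Perform tests until the first positive answer. Its value is $v=\max_{i\ge1}\ell_i(x)$.

(b) Perform the remaining tests whose values exceed $v-\delta$. There is at most one for each pair $(i,e)$, so there are at most $2m$.

This identifies every active $\ell_i$ with $i\ge1$. If $v\ge-1/16$, then (3.2) gives
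$$\ell_0(x)\le\tfrac12\big(v+\tfrac1{16}\big)-\tfrac18\le v-\tfrac1{16}\le v-\delta,$$
so $\ell_0$ is inactive. If $v<-1/16$, then $\sigma_ix_i>0$ for all $i$, so $\sigma$ and $\ell_0$ can be read from $x$. In both cases, the tests determine the result of the evaluation.

*The number of tests.* Count a test only if its answer does not follow from earlier answers, and let $Z$ be the total count. Given the earlier answers, each pair $(\sigma_i,k_i)$ is uniform on its remaining possible values. Thus a counted test is positive with conditional probability at least $\theta=1/(2m)$.

Conditionally on the past, the count in (a) is therefore stochastically dominated by a geometric random variable $G\ge1$ with parameter $\theta$. Moreover,
$$\mathbb E\exp(\theta G/2)=\frac{\theta}{\exp(-\theta/2)-1+\theta}\le2.$$
Part (b) contributes a factor of at most $\exp(1/2)<2$ per evaluation, so $\mathbb E\exp(Z/(4m))\le4^N$. With $Q=\lfloor\frac45m^2\ln2\rfloor$, Markov's inequality gives

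$$\Pr(Z>Q)\le4^N2^{-m/5}. \tag{3.3}$$

*The probability of success.* Encode a run with $Z\le Q$ by its counted answers, padded with negative answers to length $Q$. This string determines the tests and the output $\hat x$. If it contains $h$ positive answers, they concern $h$ different indices. The event that this string occurs and $\hat x=\sigma$ therefore fixes $\sigma$ and $h$ coordinates of $k$. Consequently,

$$\Pr(\hat x=\sigma,\ Z\le Q)\le2^{-m}\sum_{h=0}^Q\binom Qh m^{-h}\le2^{-m}\exp(Q/m)\le2^{-m/5}. \tag{3.4}$$

Since $\Pr(\sigma\in V)\ge2^{-m/10}$, (3.3) and (3.4) imply
$$\Pr(\hat x=\sigma\mid\sigma\in V)\le2\cdot4^N2^{-m/10}.$$
After averaging over the seed, the left side is at least $1/2$. Hence $2N+2\ge m/10$. $\square$

For (1.2), we replace the offsets and the quadratic term by a triangular matrix. This lowers the Lipschitz constant from $32m$ to $8$.

**Lemma 3.3.** *Take the data (3.1) with $L=8$, $\alpha=\sqrt s/(20m)$ and $D=\sqrt m$. Suppose that a deterministic method uses at most $N$ evaluations and solves every admissible problem (1.2) in which $F$ is inverse strongly monotone with constant $1/8$. Then $N>m/5$.*

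*Proof.* Let $\preceq$ be a linear order on $\{0,\dots,m\}$ in which $0$ comes last. Define $M$ by $(M\lambda)_i=\frac12\sum_{j\preceq i}\lambda_j$. For every $u\in\mathbb R^{m+1}$,
$$\langle Mu,u\rangle=\tfrac14\Big(\|u\|^2+\big(\textstyle\sum_iu_i\big)^2\Big)\ge\tfrac14\|u\|^2.$$
Hence, for each $y\in\mathbb R^{m+1}$, there is a unique $\lambda=\lambda(y)\in\Delta$ with

$$\langle M\lambda-y,\mu-\lambda\rangle\ge0\quad(\forall\mu\in\Delta). \tag{3.5}$$

Equivalently, $\lambda$ is supported on the largest coordinates of $y-M\lambda$. Adding two instances of (3.5) gives
$$\langle y-y',\lambda(y)-\lambda(y')\rangle\ge\tfrac14\|\lambda(y)-\lambda(y')\|^2.$$
Therefore
$$F(x)=A_\sigma^{\top}\lambda(A_\sigma x)$$
is inverse strongly monotone with constant $1/8$.

For the vertex $e_0$ of $\Delta$, all coordinates of $A_\sigma\sigma-Me_0$ equal $-1$. Thus $\lambda(A_\sigma\sigma)=e_0$ and $F(\sigma)=-\sigma/(2m)$. By Lemma 3.1, the problem is admissible whenever $\sigma\in V$.

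*Locality.* Let $J\subset\{1,\dots,m\}$ be an initial segment of the order, and suppose that some $j\in J$ satisfies

$$-\sigma_jx_j=|x_j|\ge|x_i|\quad(\forall i\in\{1,\dots,m\}\setminus J). \tag{3.6}$$

Put $y=A_\sigma x$ and $\lambda=\lambda(y)$, and let $j'$ maximize $y_i$ over $J$. By (3.6) and (3.2), $y_{j'}\ge y_i$ for all $i\notin J$, including $i=0$.

If $\lambda_i>0$ for such an $i$, then $(M\lambda)_i>(M\lambda)_{j'}$, so $(y-M\lambda)_i<(y-M\lambda)_{j'}$. This contradicts (3.5). Hence $\lambda$ is supported on $J$, and it is the unique solution of (3.5) restricted to that face of $\Delta$. It follows that $F(x)$ is determined by $x$, the ordered set $J$ and the signs $(\sigma_i)_{i\in J}$.

*Choosing the answers.* Suppose that $N\le m/5$. We maintain an ordered list $J$ with assigned signs, initially empty, and the set $V'$ of elements of $V$ that agree with those signs. When the method asks for $F(x)$, repeat the following step.

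Choose $i\in\{1,\dots,m\}\setminus J$ with largest $|x_i|$, and append it to $J$. Choose $e\in\{-1,1\}$ with $-ex_i=|x_i|$. If at least a quarter of $V'$ has $i$th coordinate $e$, assign $\sigma_i=e$ and stop. Otherwise assign $\sigma_i=-e$ and continue.

At all times,
$$|V'|\ge2^{0.9m}\,4^{-N}(3/4)^m\ge(3\sqrt2/4)^m>1.$$
So an unassigned coordinate always remains, and the repetition stops. At that moment (3.6) holds, and we return the value of $F(x)$ determined by $J$.

After the last evaluation, extend the list to an order with $0$ last. Two distinct elements of $V'$ then give two admissible problems with the same answers and different unique solutions. The method fails on one of them. $\square$

We turn to the upper bounds. Let $K$ be nonempty, compact and convex, and let $1\le p\le2$ and $W>0$. A *$(p,W)$-selector* for $K$ assigns a point $z(K')\in K'$ to each nonempty compact convex $K'\subset K$, in such a way that

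$$\sum_{t=1}^T\|z(K_t)-z(K_{t-1})\|^p\le W^p \tag{3.7}$$

for every finite chain $K\supset K_0\supset\dots\supset K_T$ of such sets.

Selectors with small movement come from nested convex body chasing [5]. Averages of perturbed regularized minimizers, including perturbed projections, appear in [14, 7], and our one-step estimate is related to [7, Lemma 2.4]. We use bounded perturbations, which give a bound free of both $m$ and $T$.

**Lemma 3.4.** *Let $d>0$ and $K\subset B(a,d)$. Then $K$ has a $(2,d)$-selector. If also $\|x-a\|_1\le R$ on $K$, where $R>0$, then $K$ has a $(6/5,\ c_0d^{1/3}R^{2/3})$-selector, where $c_0$ is an absolute constant.*

*Proof.* We may take $a=0$. For $K''\subset K'$, put
$$g(y)=\tfrac12\operatorname{dist}(y,K'')^2-\tfrac12\operatorname{dist}(y,K')^2.$$
Then $\nabla g=P_{K'}-P_{K''}$, and (2.1) gives

$$\|\nabla g(y)\|^2\le2g(y). \tag{3.8}$$

Summing (3.8) at $y=0$ along a chain shows that $z(K')=P_{K'}(0)$ is a $(2,d)$-selector.

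For the second assertion, let $\xi$ have independent coordinates with density $\varphi$ proportional to $(1-t^2)^6$ on $[-1,1]$. Put
$$\eta=d^2/R,\qquad z(K')=\mathbb E\,P_{K'}(\eta\xi)\in K'.$$
The function $\psi(t)=-\varphi'(t)/\varphi(t)=12t/(1-t^2)$ is odd, and $\mathbb E\psi(\xi_1)^6<\infty$. For a unit vector $u$, let $Y=\sum_iu_i\psi(\xi_i)$. In the expansion of $\mathbb EY^6$, only terms whose indices can be paired survive. Hence $\mathbb EY^6\le15\,\mathbb E\psi(\xi_1)^6$.

Write $G=g(\eta\xi)\ge0$ and $\delta=\mathbb EG$. Lemma 2.3 and (3.8) give $\mathbb EG^2\le\delta^2+2\eta^2\delta$. Since $\varphi(\pm1)=0$, integration by parts and Hölder's inequality yield
$$\eta\langle u,z(K')-z(K'')\rangle=\mathbb E[GY]\le(\mathbb EG)^{2/3}(\mathbb EG^2)^{1/6}(\mathbb EY^6)^{1/6}.$$
If $\delta\le\eta^2$, it follows that

$$\|z(K')-z(K'')\|\le c\,\delta^{5/6}\eta^{-2/3}. \tag{3.9}$$

If $\delta>\eta^2$, then (3.8) and Jensen's inequality bound the left side by $\sqrt{2\delta}$, and (3.9) holds again.

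Now let $\delta_1,\dots,\delta_T$ be the values of $\delta$ along a chain. Since $\mathbb E\xi=0$ and $|\xi_i|\le1$,
$$\mathbb E\operatorname{dist}(\eta\xi,K_T)^2\le\mathbb E\|\eta\xi\|^2+d^2,\qquad \operatorname{dist}(\eta\xi,K_0)^2\ge\|\eta\xi\|^2-2\eta R.$$
Thus $\sum_t\delta_t\le3d^2/2$. By (3.9),
$$\sum_t\|z(K_t)-z(K_{t-1})\|^{6/5}\le c\,d^2\eta^{-4/5}=c\,(d^{1/3}R^{2/3})^{6/5}.\qquad\square$$

From now on, let $q=1$ for problem (1.1) and $q=0$ for problem (1.2). The next lemma adapts the level and cutting schemes of [10, 11, 13] to (3.7).

**Lemma 3.5.** *Let $K\subset C$ have a given $(p,W)$-selector and contain a point $x^*\in S$. For any $T>0$, a deterministic method with at most $c\lceil T\rceil$ evaluations finds $x\in K$ such that*
$$\langle F(x^*),x-x^*\rangle\le3LW^2T^{-q-2/p}.$$

*Proof.* We may assume that $T$ is an integer. Write $z_t=z(K_t)$.

*The case $q=0$.* Put $\rho=WT^{-1/p}$, $\varepsilon=3L\rho^2$ and $K_0=K$. While $K_t\ne\emptyset$, let $w_t$ minimize $\langle F(z_t),\cdot\rangle$ on $K_t\cap B(z_t,\rho)$, and set
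$$K_{t+1}=\{u\in K_t:\langle F(w_t),w_t-u\rangle\ge\varepsilon\}.$$
For $u\in K_t\cap B(z_t,\rho)$,
$$\langle F(w_t),w_t-u\rangle\le\langle F(w_t)-F(z_t),w_t-u\rangle\le2L\rho^2<\varepsilon.$$
Hence either $K_{t+1}$ is empty or $\|z_{t+1}-z_t\|>\rho$. By (3.7), the set becomes empty within $T$ steps.

Then $\min_t\langle F(w_t),w_t-u\rangle<\varepsilon$ for all $u\in K$. By the minimax theorem, we can choose convex weights $\mu_t$, using only the known values, such that
$$\sum_t\mu_t\langle F(w_t),w_t-u\rangle\le\varepsilon\quad(\forall u\in K).$$
Taking $u=x^*$ and using monotonicity proves the assertion for $x=\sum_t\mu_tw_t$.

*The case $q=1$.* By convexity, it is enough to bound $f(x)-f^*$. First let $x$ minimize $\langle\nabla f(z(K)),\cdot\rangle$ on $K$. The chain $K\supset\{x\}$ shows that $\|x-z(K)\|\le W$. Thus (2.2) and convexity give $f(x)-f^*\le LW^2/2$.

Stage $j=1,2,\dots$ starts from $u_0\in K$ with $f(u_0)-f^*\le2\varepsilon$, where $\varepsilon=2^{-j}LW^2$. Put
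$$n_j=\lceil2^{j/(1+2/p)}\rceil,\qquad\theta=1/n_j,\qquad\rho=Wn_j^{-1/p},\qquad K_0=K.$$
Then $L\theta\rho^2\le\varepsilon$. At step $t$, set $y_t=(1-\theta)u_t+\theta z_t$ and
$$K_{t+1}=\{v\in K_t: f(y_t)+\langle\nabla f(y_t),v-y_t\rangle\le f(u_t)-\varepsilon\}.$$
If $K_{t+1}$ is empty, the stage returns $u_t$. Otherwise put $u'=(1-\theta)u_t+\theta z_{t+1}$, and let $u_{t+1}$ be whichever of $u_t$ and $u'$ has the smaller value of $f$. By (2.2), convexity and $z_{t+1}\in K_{t+1}$,
$$f(u')\le f(u_t)-\theta\varepsilon+\tfrac12L\theta^2\|z_{t+1}-z_t\|^2.$$

Each step with $\|z_{t+1}-z_t\|\le\rho$ lowers $f$ by at least $\theta\varepsilon/2$, so there are at most $4n_j$ such steps. By (3.7), fewer than $n_j$ steps have a larger movement. The stage therefore ends within $5n_j$ steps.

When it ends, $x^*$ has been removed at some step $r\le t$. Hence $f^*>f(u_r)-\varepsilon\ge f(u_t)-\varepsilon$, as the next stage requires.

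Stop at the first $j\ge0$ with $2^j\ge T^{1+2/p}$. Since $1+2/p\le3$, summing a geometric series shows that the total number of evaluations is at most $cT$. $\square$

We can now prove (1.4).

**Theorem 3.1.** *There are absolute constants $c_1,c_2>0$ and $\kappa_0\ge1$ with the following property. Let $s\in\mathbb N$ and $L,\alpha,D>0$ satisfy $\kappa=LD/\alpha\ge\kappa_0$, and put*
$$N_1=\min\{s^{1/5}\kappa^{2/5},\kappa^{1/2}\},\qquad N_0=\min\{s^{1/3}\kappa^{2/3},\kappa\}.$$

(1) *On every $s$-product, in any finite dimension, a deterministic method solves each admissible problem (1.1) exactly with at most $c_2N_1$ evaluations. Conversely, there are an $s$-product and an initial point for which any randomized method that solves each admissible problem with probability at least $1/2$ needs at least $c_1N_1$ evaluations in the worst case.*

(2) *On every $s$-product, in any finite dimension, a deterministic method solves each admissible problem (1.2) exactly with at most $c_2N_0$ evaluations. Conversely, there are an $s$-product and an initial point for which any deterministic method needs at least $c_1N_0$ evaluations in the worst case, even if $F$ is inverse strongly monotone with constant $1/L$.*

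*For $s=1$, the sets in the lower bounds are cubes.*

*Proof.* In both parts, $N_q=\min\{(\sqrt s\,\kappa)^{2/(2q+3)},\kappa^{1/(q+1)}\}$.

*Lower bounds.* Assume that $\kappa\ge640$, and put $s'=\min\{s,\lfloor(\kappa/640)^{1/(q+1)}\rfloor\}$. Let $m$ be the largest multiple of $s'$ with
$$640\,m^{q+3/2}\le\sqrt{s'}\,\kappa.$$
The choice of $s'$ ensures that $m\ge s'$. Hence
$$m\ge\tfrac12\big(\sqrt{s'}\,\kappa/640\big)^{2/(2q+3)}\ge cN_q.$$

Apply Lemma 3.2 or Lemma 3.3 with $s'$ in place of $s$. Its parameters $L',\alpha',D'$ satisfy
$$L'D'/\alpha'\le640\,m^{q+3/2}/\sqrt{s'}\le\kappa.$$
With $t=D/D'$, replace $C$, $F$ and $f$ by $tC$, $(Lt/L')F(\cdot/t)$ and $(Lt^2/L')f(\cdot/t)$. The new problems have Lipschitz constant $L$, initial distance $D$ and modulus $LD\alpha'/(L'D')\ge\alpha$. Scaling does not change the number of evaluations, so both lower bounds follow when $\kappa_0$ is large enough.

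*The first upper bound.* Put $\beta=\alpha/\sqrt s$, and define $T$ by
$$T^{q+3/2}=3\sqrt s\,\kappa=3LD/\beta.$$
We construct points $x_j\in C$, $j\ge1$, such that

$$\operatorname{dist}(x_j,S)\le d_j:=2^jD,\qquad \|x_j-P_S(x_j)\|_1\le R_j:=32^{1-j}D\sqrt T. \tag{3.10}$$

First apply Lemma 3.5 to $C\cap B(x_0,D)$ with its $(2,D)$-selector and this $T$. The resulting point $x_1$ satisfies $\operatorname{dist}(x_1,S)\le2D$. By (2.4),
$$\|x_1-P_S(x_1)\|_1\le3LD^2T^{-q-1}/\beta=D\sqrt T.$$

Suppose that $x_j$ satisfies (3.10). The set
$$K=\{x\in C:\|x-x_j\|\le d_j,\ \|x-x_j\|_1\le R_j\}$$
contains $P_S(x_j)$ and has a $(6/5,c_0d_j^{1/3}R_j^{2/3})$-selector. Apply Lemma 3.5 with a parameter $T_j$. By (2.4), its output $x_{j+1}$ satisfies
$$\operatorname{dist}(x_{j+1},S)\le2d_j,\qquad \|x_{j+1}-P_S(x_{j+1})\|_1\le\frac{3Lc_0^2\,d_j^{2/3}R_j^{4/3}}{\beta\,T_j^{q+5/3}}.$$
The last expression is at most $R_j/32$ provided that
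$$T_j^{q+5/3}\ge\frac{96c_0^2L}{\beta}\,d_j^{2/3}R_j^{1/3}=2^{20/3}c_0^2\,2^{-j}\,T^{q+5/3}.$$
Since $q+5/3\le8/3$, we may take $T_j=c\,2^{-3j/8}T$. This completes the induction.

Stop at the first $J$ with $R_J\le\alpha/(2L)$. By Lemma 2.1(ii), one step of (1.3) from $x_J$ with step size $1/L$ lands in $S$. Since $\kappa\le T^{5/2}$, we have $J\le c(1+\ln T)$. The total number of evaluations is at most
$$c\Big(T+\sum_{j<J}(T_j+1)\Big)\le cT.$$

*The second upper bound.* This is the usual restart argument. If $\operatorname{dist}(x,S)\le d$, apply Lemma 3.5 to $C\cap B(x,d)$ with its $(2,d)$-selector and the parameter $(6Ld/\alpha)^{1/(q+1)}$. By (2.3), the output is within $d/2$ of $S$. Repeat for $d=D,D/2,\dots$ until $d\le\alpha/(2L)$, and finish by Lemma 2.1(ii). This takes at most $c\kappa^{1/(q+1)}$ evaluations.

Choosing the better of the two methods proves the upper bounds. $\square$

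**Remark 3.1.** Let $F$ be inverse strongly monotone with constant $1/L$, and let $0<\gamma_k\le2/L$. By Lemma 2.1(ii), the sequence (1.3) is in $S$ as soon as
$$\gamma_1+\dots+\gamma_k\ge\operatorname{dist}(x_0,S)/\alpha.$$
This parallels the finite termination of the proximal point method [8]. The threshold is exact for $f(x)=\alpha x$ on $C=[0,D]$ with $x_0=D$. Thus the order $\kappa^2$ in [15, Theorem 3.1(2)] can be lowered to $\kappa$, and no further, for (1.3) with these step sizes. By Theorem 3.1, other methods lower it to $\kappa^{2/5}$ on boxes, and no further.

**Remark 3.2.** Lemma 3.2 also limits estimates of the form in [15, Theorem 3.1(1)]. For $s=1$, its problems have $x_0=0\in C$, $f(0)<0$ and $f^*=-5/8-\delta/2>-1$. Hence $L(f(x_0)-f^*)/\alpha^2\le cm^3$. No method can therefore replace the first power of $L(f(x_0)-f^*)/\alpha^2$ by a power below $1/3$, even on cubes.

**Remark 3.3.** The upper bounds use the product structure only through (2.4). They remain valid when $S=\{x^*\}$ and $C$ is a polytope whose edge directions have at most $s$ nonzero coordinates. Indeed, $x^*$ is then a vertex, and each edge vector $v$ leaving it satisfies
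$$\langle F(x^*),v\rangle\ge\alpha\|v\|\ge\alpha\|v\|_1/\sqrt s.$$
For $x\in C$, the vector $x-x^*$ is a nonnegative combination of these edge vectors, which gives (2.4). With $s=2$, this covers products of unit simplices of arbitrary dimensions and matroid base polytopes.

## 4. CONCLUSIONS

We have determined, up to absolute constants, the dimension-free number of evaluations needed to solve weakly sharp problems exactly on Cartesian products. On boxes, its order is $\kappa^{2/5}$ for smooth convex minimization, and $\kappa^{2/3}$ for deterministic methods applied to monotone Lipschitz variational inequalities.

The matching methods use $L,\alpha,D$ and exact averages of projections, and we make no claim about their arithmetic cost. For randomized methods applied to (1.2) on boxes, our results place the optimal exponent between $2/5$ and $2/3$ but do not determine it.

## REFERENCES

[1] S. Al-Homidan, Q.H. Ansari, L.V. Nguyen, Finite convergence analysis and weak sharp solutions for variational inequalities, *Optim. Lett.* 11 (2017), 1647-1662.

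[2] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[3] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[4] G. Braun, C. Guzmán, S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Trans. Inform. Theory* 63 (2017), 4709-4724.

[5] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[6] J.V. Burke, M.C. Ferris, Weak sharp minima in mathematical programming, *SIAM J. Control Optim.* 31 (1993), 1340-1359.

[7] Z. Chen, Y. Liang, X. Wang, Chasing nested convex bodies optimally, arXiv:2612.21049, 2026.

[8] M.C. Ferris, Finite termination of the proximal point algorithm, *Math. Program.* 50 (1991), 359-366.

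[9] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015), 1-14.

[10] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.* 149 (2015), 1-45.

[11] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910, 2026.

[12] P. Marcotte, D.L. Zhu, Weak sharp solutions of variational inequalities, *SIAM J. Optim.* 9 (1999), 179-189.

[13] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina, Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880, 2026.

[14] D. Martínez-Rubio, C. Guzmán, Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates, arXiv:2609.20701, 2026.

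[15] S. Matsushita, On the finite termination of the gradient projection method, 2019.

[16] S. Matsushita, L. Xu, On finite convergence of iterative methods for variational inequalities in Hilbert spaces, *J. Optim. Theory Appl.* 161 (2014), 701-715.

[17] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* 15 (2004), 229-251.

[18] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[19] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27 (1983), 372-376.

[20] V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, *SIAM J. Optim.* 30 (2020), 262-289.
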